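# What Does the Preference Degree Select? A Factor-Two Law for Preference-CFR

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference-CFR multiplies the regret of each action $a$ by a preference degree $\delta(a)$ in order to choose among the equilibria of a zero-sum game. Experiments show that the degrees move the limit, but no guarantee compares that limit with the equilibrium the user would like best.

We give such a guarantee. The best-response variant minimizes $\sum_a x(a)/\delta(a)$ over the optimal strategies, and the regret-matching variant minimizes $(\sum_a x(a)^2/\delta(a))^{1/2}$, each **up to a factor of two** plus the ratio of the two players' regrets. The law holds in matrix games where the opponent has a fully mixed optimal strategy. A weighted form holds in all games with perfect recall, for convergent runs with unbounded regrets. The ratio vanishes against alternating fictitious play, and neither constant in the law can be improved. We also show that in self-play the regret-matching variant can need an exponentially larger degree than the best-response variant.

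## 1 Introduction

Zero-sum games often have many optimal strategies, which guarantee the same payoff but behave differently. Ju et al. (2025) introduced Preference-CFR (Pref-CFR) to choose among them. In Kuhn poker they observe that preference degrees alone, with vulnerability $\beta=0$, shift the selected equilibrium. They also observe that the best-response (BR) variant shifts it much further than the regret-matching (RM) variant.

Their stated goal is to minimize a distance to a preferred style over the acceptable strategies. The distance is left unspecified, and their analysis concerns only convergence to the equilibrium set. We ask: **what does $\delta$ minimize, and how close does it come to the minimum?**

The answer has three parts.

1. Each variant has an explicit style cost. The selected cost is at most twice the least cost of an optimal strategy, plus a regret ratio $\kappa$ (Theorems 4.2 and 4.3).
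2. Against alternating fictitious play, $\kappa=0$. In simultaneous BR self-play, $\kappa=O(1/D)$ when all actions but one have degree at least $D$ (Theorem 4.4).
3. Both constants are sharp. In one $3\times2$ game, degree $D$ leaves an off-style frequency of exactly $2/(D+1)$ under BR, but at least $c/\log D$ under RM (Section 5).

**Related Work**

The first relevant line of work concerns equilibrium selection. Explicit penalties or constraints can pull a solver toward a reference strategy (Davis et al., 2019; Sokota et al., 2023). Much less is known about unregularized rules such as fictitious play (Brown, 1951), RM (Hart and Mas-Colell, 2000) and CFR (Zinkevich et al., 2007). The closest study is by Leal (2026), who finds experimentally that these rules select different equilibria from regularized solvers, and leaves the mechanism open. Moon (2026) proves that fictitious play need not converge to a single point. We know of no earlier approximation guarantee for the equilibrium these rules select.

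The second line supplies our tools. Liu et al. (2022) relate CFR to regularized learning. Zhang et al. (2025) show that the regret norm of RM never decreases, and read it as an inverse step size. Lemma 3.1 is a weighted form of these observations. Zero-sum learning dynamics are known to be Hamiltonian (Ostrovski and van Strien, 2011; Bailey and Piliouras, 2019). Those analyses follow the energy, whereas we use an analogue of Clausius's virial theorem.

## 2 Notation and Preliminaries

### 2.1 Game Theory

We consider finite two-player zero-sum games with perfect recall. A strategy of player 1 is a realization plan $x\in\mathcal X$, with $x(I,a)=\pi^1_\sigma(I)\sigma(I,a)$. A strategy $y$ of player 2 is a distribution over her pure strategies $b$. Player 1 receives $xAy$, and payoffs are shifted so that the value is $0$. A matrix game has one information set per player, and we then omit $I$.

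The optimal sets are $\mathcal X^*$ and $\mathcal Y^*$. The exploitability of $x$ is $e(x)=-\min_b(xA)_b\ge0$. For a run $(x_t,y_t)_{t\ge1}$, put

$$X_t=\sum_{s\le t}x_s,\qquad Y_t=\sum_{s\le t}y_s,\qquad V_t=\sum_{s\le t}x_sAy_s .$$

The usual CFR average is $\bar x_t=X_t/t$. The regret of player 2 is

$$S_t=V_t-\min_b(X_tA)_b=V_t+t\,e(\bar x_t).$$

### 2.2 Preference CFR

Let $R_t(I,a)$ be the cumulative counterfactual regret of player 1. Telescoping counterfactual values down the tree gives the standard identity behind CFR:

$$xAY_t-V_t=\sum_{I,a}x(I,a)R_t(I,a)\qquad(x\in\mathcal X).\tag{1}$$

Fix degrees $\delta(I,a)\ge1$ and any first strategy. At each $I$, round $t+1$ is played by one of two rules.

- **RM:** play $a$ with probability proportional to $\delta(I,a)R_t^+(I,a)$. If no regret is positive, use a fixed fallback distribution.
- **BR:** play the action maximizing $\delta(I,a)R_t(I,a)$, breaking ties by a fixed order.

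We assume throughout that player 1 has a positive regret at some time. Constants may depend on the game and the run unless stated otherwise.

## 3 Motivation

### 3.1 The Style Cost Hidden in the Update

Each rule measures regret in a weighted norm $r_t(I)$. We call the dual norm $\psi_I$ its **style cost**.

| Variant | $r_t(I)$ | $\psi_I(x)$ |
|---|---|---|
| RM | $\big(\sum_a\delta(I,a)R_t^+(I,a)^2\big)^{1/2}$ | $\big(\sum_a x(I,a)^2/\delta(I,a)\big)^{1/2}$ |
| BR | $\max_a\delta(I,a)R_t^+(I,a)$ | $\sum_a x(I,a)/\delta(I,a)$ |

Put $r_t=\sum_Ir_t(I)$ and $\Psi_t(x)=\sum_Ir_t(I)\psi_I(x)$, so that $\Psi_t\le r_t$ on $\mathcal X$. In a matrix game, let $m=\min_{\mathcal X^*}\psi$.

**Lemma 3.1.** *Each $r_t(I)$ is nondecreasing with bounded increments. For every $x\in\mathcal X$,*

$$xAY_t-V_t\le\Psi_t(x),\qquad\text{while}\qquad x_{t+1}AY_t-V_t\ge\Psi_t(x_{t+1})-c_0 .$$

*Here $c_0$ is a constant, which can be dropped once all $r_t(I)$ are positive.*

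### 3.2 Why a Factor of Two Appears

By the lemma, player 1 maximizes cumulative payoff minus the penalty $\Psi_t$. The usual argument for selection by regularization needs a penalty much larger than the regret. Here the penalty is itself a regret, so that argument does not apply.

We follow the cross payoff $\Phi_t=X_tAY_t$ instead. Informally, its increment in a matrix game has two halves. The new strategy of player 1 earns $V+r\psi$ against the opponent's past. His own past earns at least $V-S$ against her new strategy. If $\Phi_t$ has no leading-order growth, then $r\psi\le-2V+S$ on average. Since $-V\le rm$, this suggests $\psi\le2m+S/r$.

## 4 Method

### 4.1 The Factor-Two Law

The following inequality makes that argument exact. Appendix A proves the results of this subsection.

**Lemma 4.1 (Virial inequality).** *For either variant, any opponent and any $x^*\in\mathcal X^*$,*

$$\Psi_t(x_{t+1})\le\Psi_t(x^*)+\Psi_{t+1}(x^*)+S_{t+1}+\Phi_{t+1}-\Phi_t+c_0 .$$

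Define the **regret ratio** $\kappa=\limsup_tS_t^+/r_t$.

**Theorem 4.2.** *Consider a matrix game in which player 2 has a fully mixed optimal strategy. Let player 1 use either variant, with any $\delta$, against any opponent.*

*(a) If $e(\bar x_t)\to0$, then*

$$\limsup_{n\to\infty}\psi(\bar x_n)\le2m+\kappa .$$

*(b) If $\kappa'\ge0$ and $S_t\le\kappa'r_t$ for all large $t$, then $\psi(\bar x_n)\le2m+\kappa'+O(r_n/n)$.*

The average need not converge to a point in this theorem. When it does, the restriction on the game can be removed.

**Theorem 4.3.** *In any zero-sum game with perfect recall, let player 1 use either variant. Suppose that $\bar x_t\to x^\circ\in\mathcal X^*$, that $r_t\to\infty$, and that*

*(G) each pure strategy used infinitely often by player 2 is a best reply to $x^\circ$.*

*Then some limit point $\lambda$ of the regret shares $\big(\sum_{t<n}r_t(I)\big/\sum_{t<n}r_t\big)_I$ satisfies*

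$$\sum_I\lambda_I\psi_I(x^\circ)\le2\min_{x\in\mathcal X^*}\sum_I\lambda_I\psi_I(x)+\kappa .$$

*In a matrix game this reads $\psi(x^\circ)\le2m+\kappa$.*

Condition (G) holds if player 2 uses fictitious play. It also holds in simultaneous play if she uses CFR, or either variant with $S_t=o(t)$.

### 4.2 Analysis of the Regret Ratio

The ratio $S_t^+/r_t$ can be measured during training. In two protocols it can also be bounded in advance. Call player 2 a **replying opponent** if $y_t$ is a best reply to $\bar x_t$, which includes the current $x_t$. This is alternating fictitious play.

**Theorem 4.4.**

*(a) Against a replying opponent, $S_t\le0$ for all $t$, so $\kappa=0$. If player 1 uses RM, then also $r_t=O(\sqrt t)$ and $e(\bar x_t)=O(t^{-1/2})$.*

*(b) Let both players use BR simultaneously, with all degrees of player 2 equal to 1. Suppose the payoffs, chance probabilities and first profile are rational, and the game has no pure equilibrium. Suppose each information set of player 1 has at most one action of degree below $D$. Then $r_t\to\infty$ and $\kappa\le C/D$, with $C$ independent of $\delta$ and $D$. In matrix games, also $S_t=o(t)$ and $e(\bar x_t)\to0$.*

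Combining this with Theorem 4.2 gives guarantees that assume nothing about convergence or the regret ratio. The proofs are in Appendix B.

**Corollary 4.5.** *Consider a matrix game in which player 2 has a fully mixed optimal strategy.*

1. *Let $\sigma^*$ be a fully mixed style. Run RM with $\delta\propto\sigma^*$ against a replying opponent. For the Rényi divergence $\mathrm{Dis}(x,\sigma^*)=\log_2\sum_ax(a)^2/\sigma^*(a)$,*
$$\mathrm{Dis}(\bar x_n,\sigma^*)\le\min_{x\in\mathcal X^*}\mathrm{Dis}(x,\sigma^*)+2+O(n^{-1/2}).$$
2. *Let $x^*$ be a vertex of $\mathcal X^*$. In the same protocol, give degree $D$ to its support and degree 1 to other actions. Then all limit points of $\bar x_n$ lie within $C/\sqrt D$ of $x^*$, where $C$ depends only on the game.*
3. *In the setting of Theorem 4.4(b), give degree 1 to one action $a$ and degree $D$ to the others. Then, with $C$ independent of $D$,*
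$$\limsup_n\bar x_n(a)\le2\min_{x\in\mathcal X^*}x(a)+C/D .$$

Part 1 supplies a distance for the selection problem of Ju et al., and shows that their update solves that problem to within two bits in this protocol.

## 5 Exact Examples

We use matching pennies with a safe row, which is also a test game of Leal (2026). The rows are $\mathsf H=(1,-1)$, $\mathsf O=(0,0)$ and $\mathsf T=(-1,1)$. The columns are $+$ and $-$. Ties are broken in these orders.

A strategy $x$ is optimal exactly when $x(\mathsf H)=x(\mathsf T)$, and player 2's optimal strategy is uniform. Both players use the same variant simultaneously, and player 2 has all degrees equal to 1. The proofs are in Appendix C.

### 5.1 The Factor Two Cannot Be Improved

**Theorem 5.1.** *Let $k\ge3$ be an integer and let $D\ge2k$ be a multiple of $k$. Run BR from $(\mathsf T,+)$ with $\delta=(D,k,1)$. Then $\kappa=2/D$ and $\bar x_t\to x^\circ$, where*

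$$x^\circ(\mathsf H)=x^\circ(\mathsf T)=\frac{D/k+2}{D+5}.$$

Here $m=1/k$, and $\psi(x^\circ)\to(2-2/k)m$ as $D\to\infty$. So no general bound $cm+C\kappa$ holds with $c<2$, however large $C$ is.

### 5.2 RM Needs Exponentially Larger Degrees than BR

**Theorem 5.2.** *Let $\delta=(1,D,1)$ with $D\ge3$ an integer.*

*(a) Under BR from $(\mathsf T,+)$, we have $1-\bar x_t(\mathsf O)\to2/(D+1)$.*

*(b) Under RM, every run in which each player has a positive regret at some time satisfies*

$$\liminf_t\big(1-\bar x_t(\mathsf O)\big)\ge c/\log D,$$

*where $c>0$ is an absolute constant.*

Reaching the preferred equilibrium to accuracy $\varepsilon$ therefore takes degree $O(1/\varepsilon)$ under BR and $e^{\Omega(1/\varepsilon)}$ under RM. This is a rigorous counterpart of the gap observed in Kuhn poker. By Corollary 4.5, a replying opponent reduces the degree RM needs to $O(1/\varepsilon^2)$.

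### 5.3 Preferences Can Have No Effect

*The term $\kappa$ is necessary.* Add a zero row $\mathsf O$ of degree $D$ to rock–paper–scissors, leaving all other degrees at 1. Run simultaneous BR from (rock, rock) with the same tie order for both players. By induction they always play the same action, because $V_t=R_t(\mathsf O)=0$ while $r_t>0$. So $\mathsf O$ is never played, and $S_t=r_t$. Thus $\psi(\bar x_t)=\kappa=1$ and $m=1/D$. The coefficient of $\kappa$ cannot be lowered.

*Some assumption on the game or run is necessary.* Take rows $(0,0)$ and $(1,0)$ with degrees $D$ and $1$. Start with the first row against a replying opponent who breaks ties toward the first column. From round 2 onward, play stays at the second row and second column. Under BR, $\kappa=0$ and $m=1/D$, yet the limit costs 1. Here $r_t$ is bounded and player 2 has no fully mixed optimal strategy.

## 6 Conclusion and Prospect

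The reciprocal of a preference degree acts as a price. When the opponent's regret is relatively small, Pref-CFR pays at most twice the cheapest price available at equilibrium, under the hypotheses above.

Three questions remain. Theorem 4.3 assumes convergence to a point, and we do not know what replaces it for oscillating averages. Its weights $\lambda_I$ are produced by the run, and it would be useful to let the user prescribe them. Finally, we proved the factor two sharp only for BR, so RM may admit a smaller constant.

## References

- Bailey, J. P. and Piliouras, G. (2019). Multi-agent learning in network zero-sum games is a Hamiltonian system. arXiv:1903.01720.
- Brown, G. W. (1951). Iterative solution of games by fictitious play. *Activity Analysis of Production and Allocation*.
- Davis, T., Waugh, K. and Bowling, M. (2019). Solving large extensive-form games with strategy constraints. *AAAI*.
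- Harris, C. (1998). On the rate of convergence of continuous-time fictitious play. *Games and Economic Behavior*.
- Hart, S. and Mas-Colell, A. (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica*.
- Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*.
- Ju, Q., Tellier, T., Sun, M., Fang, Z. and Luo, Y. (2025). Preference-CFR: Beyond Nash equilibrium for better game strategies. *ICML*. arXiv:2411.01217.
- Kalai, A. and Vempala, S. (2005). Efficient algorithms for online decision problems. *JCSS*.
- Leal, L. (2026). Which Nash equilibrium? Solver-dependent selection on zero-sum Nash polytopes. arXiv:2606.28308.
- Liu, W., Jiang, H., Li, B. and Li, H. (2022). Equivalence analysis between counterfactual regret minimization and online mirror descent. *ICML*.
- Moon, J. (2026). Zero-sum fictitious play cannot converge to a point. arXiv:2604.07544.
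- Ostrovski, G. and van Strien, S. (2011). Piecewise linear Hamiltonian flows associated to zero-sum games. *Regular and Chaotic Dynamics*.
- Sokota, S. et al. (2023). A unified approach to reinforcement learning, quantal response equilibria, and two-player zero-sum games. *ICLR*.
- Zhang, B. H., Anagnostides, I. and Sandholm, T. (2025). Scale-invariant regret matching and online learning with optimal convergence. arXiv:2510.04407.
- Zinkevich, M., Johanson, M., Bowling, M. and Piccione, C. (2007). Regret minimization in games with incomplete information. *NeurIPS*.

## A Proof of the Factor-Two Law

### A.1 The Virial Inequality

*Proof of Lemma 3.1.* Fix $I$ and drop it from the notation. Hölder's inequality gives $z\cdot R_t\le r_t\psi(z)$ for $z\ge0$. If $r_t>0$, equality holds for the prescribed distribution $\sigma_{t+1}$ and its nonnegative multiples. The next instantaneous regret is orthogonal to $\sigma_{t+1}$, so

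$$r_t\psi(\sigma_{t+1})=\sigma_{t+1}\cdot R_{t+1}\le r_{t+1}\psi(\sigma_{t+1}).$$

Hence $r_t$ is nondecreasing. Its increments are bounded because payoffs are.

Now suppose $r_t=0$. Under BR, the largest regret is nonnegative after round 1. It stays so because the regret of the played action does not change. Equality therefore still holds. Under RM, the fallback $\varphi$ was used in rounds $2,\dots,t+1$, so $\varphi\cdot R_t=\varphi\cdot R_1$ is constant. Summing over $I$ and using (1) finishes the proof. ∎

Since $x^*AY_t\ge0$ for $x^*\in\mathcal X^*$, and $V_t\le S_t$, the lemma gives

$$V_t\ge-\Psi_t(x^*),\qquad t\,e(\bar x_t)\le S_t+r_t,\qquad\max_xxAY_t\le S_t+r_t.\tag{2}$$

*Proof of Lemma 4.1.* By Lemma 3.1 and the definition of $S_{t+1}$,

$$\Phi_{t+1}-\Phi_t=x_{t+1}AY_t+X_{t+1}Ay_{t+1}\ge\big(V_t+\Psi_t(x_{t+1})-c_0\big)+\big(V_{t+1}-S_{t+1}\big).$$

Apply (2) to $V_t$ and $V_{t+1}$. ∎

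For the two theorems we may assume $\kappa<\infty$. Hoffman's (1952) bound says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Together with (2), it gives $y_t'\in\mathcal Y^*$ with $\|Y_t-ty_t'\|_1=O(r_t)$. Since $X_tAy'_t\le0$,

$$\Phi_t\le\sum_b(X_tA)_b\,(Y_t-ty_t')_b .\tag{3}$$

### A.2 Proof of Theorem 4.2

Put $K_t=t\,e(\bar x_t)$, which is $O(r_t)$ by (2). Every entry of $X_tA$ is at least $-K_t$, and their average under a fully mixed optimal strategy is at most $0$. So $\|X_tA\|_\infty\le CK_t$, and (3) gives $\Phi_t\le CK_tr_t$.

Choose $t_0$ such that $r_{t_0}>0$ and $S_t\le\kappa'r_t$ for $t\ge t_0$. In part (a), $\kappa'$ is any number above $\kappa$. Apply Lemma 4.1 with $\psi(x^*)=m$ and divide by $r_t$:

$$\psi(x_{t+1})\le2m+\kappa'+(m+\kappa')\Big(\frac{r_{t+1}}{r_t}-1\Big)+\frac{\Phi_{t+1}-\Phi_t}{r_t}.$$

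Let $\ell_t=\log(r_t/r_{t-1})$ for $t>t_0$. The ratios $r_t/r_{t-1}$ are bounded, so $r_t/r_{t-1}-1\le C\ell_t$. Summation by parts gives

$$\sum_{t=t_0}^{n-1}\frac{\Phi_{t+1}-\Phi_t}{r_t}=\frac{\Phi_n}{r_{n-1}}-\frac{\Phi_{t_0}}{r_{t_0}}+\sum_{t=t_0+1}^{n-1}\Phi_t\Big(\frac1{r_{t-1}}-\frac1{r_t}\Big).$$

The coefficients in the last sum are nonnegative, so the upper bound on $\Phi_t$ applies. By convexity of $\psi$,

$$n\big(\psi(\bar x_n)-2m-\kappa'\big)\le C\Big(1+\log\frac{r_n}{r_{t_0}}+K_n+\sum_{t_0<t<n}K_t\ell_t\Big).\tag{4}$$

Since $K_t\ell_t\le C(r_t-r_{t-1})$, the right side is $O(r_n)$. This proves (b).

For (a), we have $K_t=o(t)$ and $r_n=O(n)$. Fix $\varepsilon>0$. In the last sum of (4), the terms with $r_t\le\varepsilon n$ total $O(\varepsilon n)$. The others total at most $\max_{t\le n}K_t\cdot\log(C/\varepsilon)=o(n)$. Hence the right side of (4) is $o(n)$. Let $\kappa'\downarrow\kappa$. ∎

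### A.3 Proof of Theorem 4.3

Split (3) by columns. If $(x^\circ A)_b=0$, then $(X_tA)_b=o(t)$, and the term is $o(tr_t)$. Otherwise $y_t'(b)=0$ by optimality and $Y_t(b)=O(1)$ by (G), so the term is $O(t)$. As $r_t\to\infty$, we obtain $\Phi_t\le o(tr_t)$.

Put $W_n(I)=\sum_{t<n}r_t(I)$ and $W_n=\sum_IW_n(I)$. Summing Lemma 4.1 gives, for each $x^*\in\mathcal X^*$,

$$\sum_{t<n}\Psi_t(x_{t+1})\le2\sum_IW_n(I)\psi_I(x^*)+\kappa W_n+o(nr_n).\tag{5}$$

Each $r_t(I)$ is monotone and $X_t-tx^\circ=o(t)$. Summation by parts therefore gives

$$\sum_{t<n}r_t(I)x_{t+1}=W_n(I)x^\circ+o(nr_n).$$

By the triangle inequality for $\psi_I$, the left side of (5) is at least $\sum_IW_n(I)\psi_I(x^\circ)-o(nr_n)$.

We have $W_n>nr_n/3$ for infinitely many $n$. Otherwise $W_{n+1}\ge(1+3/n)W_n$ eventually, which gives $W_n\ge cn^3$ and contradicts $r_t=O(t)$. Along these $n$, pass to a subsequence on which $W_n(I)/W_n\to\lambda_I$, and divide (5) by $W_n$. ∎

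*Checking (G).* It suffices to show $(X_tA)_b\le o(t)$ whenever $b$ is used at time $t+1$. This is immediate for fictitious play, alternating or simultaneous.

If player 2 uses either variant, represent $y_{t+1}$ as the product of her local distributions. Each action she uses has regret bounded below. Indeed, that regret is nonnegative outside the fallback case, and in the fallback case all regrets are nonpositive with $\varphi\cdot R$ constant. Her version of (1) then gives $(X_tA)_b\le V_t+C\le S_t+C=o(t)$.

## B Proof of the Bounds on the Regret Ratio

### B.1 The Replying Opponent

This is the be-the-leader argument (Kalai and Vempala, 2005). If $S_{t-1}\le0$, then

$$V_t\le X_{t-1}Ay_t+x_tAy_t=\min_b(X_tA)_b,$$

so $S_t\le0$.

Under RM, the instantaneous regret is orthogonal to $\delta R_t^+$. The inequality $((\alpha+g)^+)^2\le(\alpha^+)^2+2\alpha^+g+g^2$ then gives $r_{t+1}(I)^2\le r_t(I)^2+C$. With (2), this proves Theorem 4.4(a). ∎

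### B.2 Simultaneous BR Self-Play

After round 1, all strategies are pure. So player 1's regrets lie in a lattice $\eta\mathbb Z$, with $\eta>0$ independent of $\delta$.

*Switches of player 1.* When he switches to $a$ at $I$, the value $r_t(I)$ is a multiple of $\eta\delta(I,a)$. While $r_t(I)$ stays constant, the current action remains a maximizer, so he can only move to actions earlier in the tie order. Hence $r_t(I)$ strictly increases between two switches to $a$.

An action of degree at least $D$ is therefore entered at most $1+r_t(I)/(\eta D)$ times through round $t+1$. Of two consecutive switches at $I$, at least one enters such an action. His total number of switches is thus $\nu_t\le C(1+r_t/D)$.

*Switches of player 2.* Fix her information set $J$. Its counterfactual values are constant while neither player 1's strategy nor her strategy below $J$ changes. During such an interval, each switch at $J$ moves to an action of strictly higher value, so the number of switches is bounded. Induction from the leaves bounds her total number of switches by $C(1+\nu_t)$.

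After round 1, her largest regret at $J$ changes only when she switches there, and by a bounded amount. Her version of (1) gives

$$S_t\le C(1+r_t/D).$$

If $r_t$ were bounded, play would eventually stay at one pure profile with both regrets bounded. That profile would be an equilibrium. Hence $r_t\to\infty$ and $\kappa\le C/D$.

*Convergence in matrix games.* We use the continuous-time method of Harris (1998). Suppose $r_n\ge\varepsilon n$ along a sequence. Rescale time and the counts of action pairs by $n$. A subsequence converges uniformly to a Lipschitz path $z$ on $[0,1]$. The rescaled regrets converge to Lipschitz functions $R_a$ for player 1 and $Q_b$ for player 2. The limits $r=\max_a\delta(a)R_a$ and $S=\max_bQ_b$ are nondecreasing and start at $0$.

Take an interior time at which all these functions are differentiable. If $\dot z(a,b)>0$, then $a$ and $b$ attain the two maxima, so $\delta(a)\dot R_a=\dot r$ and $\dot Q_b=\dot S$. For the marginals $x,y$ of $\dot z$,

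$$\psi(x)\dot r+\dot S=\sum_ax(a)\dot R_a+\sum_by(b)\dot Q_b=(xAy-\dot V)+(\dot V-xAy)=0.$$

Thus $\dot r=0$ almost everywhere, contradicting $r(1)\ge\varepsilon$. So $r_t=o(t)$ and $S_t=o(t)$, and (2) gives $e(\bar x_t)\to0$. ∎

### B.3 Proof of Corollary 4.5

In parts 1 and 2, Theorems 4.2(b) and 4.4(a) give $\psi(\bar x_n)\le2m+O(n^{-1/2})$. Part 1 follows because $\mathrm{Dis}(x,\sigma^*)$ equals $2\log_2\psi(x)$ plus a constant.

For part 2, $\mathcal X^*$ is the set of distributions with $xA=0$. A vertex $x^*$ is therefore the only optimal strategy supported within its own support. Since $m\le D^{-1/2}$, every limit point is an optimal strategy whose coordinates outside that support are at most $2/\sqrt D$. Hoffman's bound finishes the proof.

For part 3, use $x(a)\le\psi(x)\le x(a)+1/D$ in Theorems 4.2(a) and 4.4(b). ∎

## C Proofs for the Examples

Write $u_t=x_t(\mathsf H)-x_t(\mathsf T)$ and $w_t=y_t(+)-y_t(-)$. Let $p_t$ and $q_t$ be their respective partial sums. A round adds $(u,w,uw)$ to $(p,q,V)$. The regrets of player 1 are

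$$(R_{\mathsf H},R_{\mathsf O},R_{\mathsf T})=(q-V,\,-V,\,-q-V),$$

so $R_{\mathsf H}+R_{\mathsf T}=2R_{\mathsf O}$. Those of player 2 are $(V-p,V+p)$, so $S=V+|p|$.

### C.1 Proof of Theorems 5.1 and 5.2(a)

Player 2 plays $+$ exactly when $p\le0$. We claim that both runs cycle through the following phases, each ending at the stated value.

| Phase | $\delta=(D,k,1)$ | $\delta=(1,D,1)$ |
|---|---|---|
| $(\mathsf O,+)$ | $R_{\mathsf H}=j$ | $R_{\mathsf H}=Dz$ |
| $(\mathsf H,+)$ | $p=1$ | $p=1$ |
| $(\mathsf H,-)$ | $R_{\mathsf O}=Dj/k+1$ | $R_{\mathsf O}=z+1$ |
| $(\mathsf O,-)$ | $R_{\mathsf T}=Dj+k+1$ | $R_{\mathsf T}=D(z+1)+1$ |
| $(\mathsf T,-)$ | $p=0$ | $p=0$ |
| $(\mathsf T,+)$ | $R_{\mathsf O}=Dj/k+2$ | $R_{\mathsf O}=z+2$ |

The cycle then repeats with $j+1$ or $z+2$. After round 1 we have $p=-1$ and regrets $(2,1,0)$. So the first run enters the second phase with $j=2$, and the second run enters the first phase with $z=1$.

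In each phase the listed quantity moves by one per round, and the listed value is the first that triggers the next action. No other row intervenes:

- In $(\mathsf H,+)$ and $(\mathsf T,-)$, both unplayed rows lose regret. In the $\mathsf O$ phases, the unlisted unplayed row loses regret.
- In $(\mathsf H,-)$, we have $R_{\mathsf T}<2R_{\mathsf O}$, while $\delta(\mathsf T)=1$ and $\delta(\mathsf O)\ge3$.
- In $(\mathsf T,+)$, the table gives $R_{\mathsf H}=2R_{\mathsf O}-R_{\mathsf T}\le0$.

This proves the claim.

The regret $S$ changes only when $p$ moves from $0$ to $1$, so it grows by 2 per cycle. The norm $r$ grows by $D$ per cycle in the first run and by $2D$ in the second. Hence $\kappa=2/D$ and $\kappa=1/D$, respectively.

In each of the four phases without $\mathsf O$, the quantity $V$ moves at unit speed between $-r/\delta(\mathsf O)$ and $S$, up to $O(1)$. Each such phase lasts $S+r/\delta(\mathsf O)+O(1)$ rounds. Tracking $q$ in the same way, each $\mathsf O$ phase lasts

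$$r\big(1/\delta(\mathsf H)+1/\delta(\mathsf T)-2/\delta(\mathsf O)\big)+O(1)$$

rounds. These lengths grow linearly with the cycle number. The averages therefore converge, and

$$x^\circ(\mathsf H)=x^\circ(\mathsf T)=\frac{\kappa+1/\delta(\mathsf O)}{2\kappa+1/\delta(\mathsf H)+1/\delta(\mathsf T)}.$$

Substitution gives both statements. ∎

### C.2 Proof of Theorem 5.2(b)

Let $Q=(V-p,V+p)$ and $\rho=\|Q^+\|_2$. Let $N_t=\sum_{s\le t}(1-x_s(\mathsf O))$. We discard finitely many rounds so that $r,\rho>0$. The RM rule gives the following facts.

- The next $u$ has the sign of $q$, and the next $w$ has the sign of $-p$.
- If $V>0$, then $|q|>V$ and $|u|=1$. Player 2 mixes only if $V>|p|$.
- Always $|q|\le r+\rho$ and $V\ge-r/\sqrt D$.

Since $Q^+\cdot\Delta Q=0$, expanding squares gives

$$\|\Delta(Q^+)\|_2^2\le\Delta(\rho^2)\le\|\Delta Q\|_2^2=2u^2(1+w^2).\tag{6}$$

In particular, $\rho_t^2\le4N_t+O(1)$.

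Let $M_t$ be one plus the number of changes of $\operatorname{sign}p\in\{-1,0,1\}$ up to time $t$. While that sign is fixed, $q$ is monotone. So the rounds split into at most $3M_t$ stretches on which both signs are fixed. On each stretch, $q$ and $V$ are monotone.

**Step 1: counting rounds.** Player 2 mixes in at most $N_t$ rounds. In every other round $q$ moves by one. Hence

$$t\le N_t+6M_t(r_t+\rho_t)+O(1).\tag{7}$$

**Step 2: the degree enters $r_t$ only logarithmically.** Fix $t$ with $r_t\ge D$, and write $v^-=\max(-v,0)$. A round up to time $t$ that moves $V$ to $V'$ increases $r^2$ by at most

$$4+D(V'-V)^2\,\mathbf 1\{\min(V,V')<0\}.$$

The RM rule gives $|V'-V|\le|u|\le2r_t/(2r_t+DV^-)$. For $v$ between $V$ and $V'$, we have $r_t+Dv^-\le2r_t+DV^-$. Therefore

$$D(V'-V)^2\le2r_t\left|\int_V^{V'}\frac{D\,dv}{r_t+Dv^-}\right|.$$

Within a stretch, the intervals counted by the indicator do not overlap and lie in $[-r_t/\sqrt D,\,1]$. Their integrals sum to at most $\Lambda=1+\log(1+\sqrt D)$. Thus $r_t^2\le4t+6\Lambda M_tr_t+O(1)$, which gives

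$$r_t\le2\sqrt t+6\Lambda M_t+O(1).\tag{8}$$

This also holds when $r_t<D$.

If $M_t$ is bounded, then (7) and (8) give $N_t/t\to1$, and we are done. Assume from now on that $M_t\to\infty$.

**Step 3: sign changes raise $\rho$.** First, $\rho_t\to\infty$. Otherwise (6) gives $\Delta(Q^+)\to0$, and hence $\Delta w\to0$. Then $w$ is near $0$ on both sides of every late sign change. At such a step both entries of $Q$ stay positive and $|u|=1$, so $\Delta(\rho^2)\ge2$. This contradicts boundedness.

Now consider the state just after a late sign change, with norm $\rho$. There $|p|\le1$ and $V\ge\rho/\sqrt2-1\ge\rho/2$. For the next $\lfloor\rho/8\rfloor$ rounds, we have $|q|>V\ge3\rho/8>\max(1,|p|)$. So $q$ keeps its sign, and $u$ is constantly $1$ or constantly $-1$.

In this window, $p$ changes sign at most twice more, and the squared norm grows by at least 2 per round. For large $\rho$, the norm therefore grows by at least $1/10$. Covering the sign changes by disjoint windows gives

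$$M_t\le30\rho_t+O(1)\le60\sqrt{N_t}+O(1).\tag{9}$$

**Step 4: combining the bounds.** Since $N_t\to\infty$, the $O(1)$ terms are eventually absorbed. Substituting (8) and (9) into (7) gives, for all large $t$,

$$t\le C\big(\sqrt{tN_t}+\Lambda N_t\big),$$

with $C$ an absolute constant. Hence $N_t/t\ge c/\Lambda$. Finally, $\Lambda=O(\log D)$ for $D\ge3$. ∎
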